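# Silence Saves Surfing: Any Fixed Learning Rate Minimizes Regret!

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a cooperative bandit algorithm needs a small learning rate. The question comes from Co-Bandit, a wireless network selection algorithm that spans the settings between bandit feedback and full information. It is analyzed with a learning rate of order $T^{-1/2}$, yet it is run with a learning rate of 10. With full information, a fixed learning rate has linear regret. The known bounds are linear with less information as well.

We show that missing information removes the linear regret. Suppose that, in each time slot, a device hears from nobody with probability bounded away from zero. Then Co-Bandit's update rule has expected regret $o(T)$ against every oblivious adversary, at every fixed learning rate and for every forwarding delay. In particular, EXP3 is regret-minimizing without any tuning. Without delay, the regret is $O(T/\sqrt{\log^* T})$ and can be $\Omega(T/\log^* T)$. The learning rate may even grow with $T$, up to a sharp threshold at $2\ln\log^* T$.

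## I. Introduction

A mobile device that chooses among wireless networks sees only the network it joins. Its neighbors can tell it more. Co-Bandit, due to Appavoo, Gilbert and Tan [2], feeds their reports into exponential weights. As devices hear each other more often, it moves from the bandit algorithm EXP3 [3] towards the full information algorithm EWA (Exponentially Weighted Average).

The regret analysis of Co-Bandit takes a learning rate $\eta$ of order $T^{-1/2}$, where $T$ is the time horizon. Its simulations take $\eta=10$, because small values make it slow to stabilize. No regret guarantee covers such a choice. The known bounds for exponential weights contain a term proportional to $\eta T$, and EWA really does incur linear regret. So, is there any amount of sharing at which a fixed learning rate is regret-minimizing? One would expect not, since even full information is not enough.

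We find that the device only has to miss its neighbors now and then. Its own random selections then put noise into its loss estimates. This noise moves the estimates away from ties, where regret is incurred, and an oblivious adversary cannot keep them there. To the best of our knowledge, this was not known even for EXP3 with two actions.

Our contributions are as follows:

1. We prove that every fixed learning rate is regret-minimizing, for any number of networks and devices, any forwarding delay, and any selection rules used by the neighbors.
2. Without delay, we bound the regret by $O(T/\sqrt{\log^*T})$, and we give a lower bound of $\Omega(T/\log^*T)$.
3. We determine how large the learning rate can be. Without delay, regret stays sublinear up to $(2-\gamma)\ln\log^*T$ and can be linear from $(2+\gamma)\ln\log^*T$ on, for every $\gamma>0$.

Here $\log^*T$ is the number of times $\ln$ must be applied to $T$ to obtain a value at most 1.

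## II. Wireless network selection

### A. Network selection problem

There are $n$ devices and $k\ge2$ networks, and time is slotted. In each slot, every device joins a network and observes its loss, e.g., one minus its scaled bit rate. Devices broadcast reports on what they observe and forward the reports of others for up to $d$ slots. We follow one device $j$. The others may run the same algorithm or any other.

### B. Formulation

1. The losses $l_i(t)\in[0,1]$ are common to all devices and are fixed before the first slot, i.e., the adversary is oblivious.
2. In slot $t$, each device $j'$ draws a network from a distribution $p_{\cdot,j'}(t)$ determined by the past. Given the past, the draws are independent. A report states the network, its loss and this distribution. We write $p_i(t)$ for $p_{i,j}(t)$.
3. $\mathcal H(s,t)$ is the set of devices whose report on slot $s$ has reached $j$ by the end of slot $t$. It always contains $j$. These sets are determined by the *communication pattern*, i.e., who hears whom in each slot. The pattern is independent of the random bits used for the draws.
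4. Slot $t$ is *silent* if $\mathcal H(t,t)=\{j\}$. Given the past, each slot is silent with probability at least $\sigma$.
5. The expected weak regret of $j$ is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T\sum_i p_i(t)\,l_i(t)\Big]-\min_i\sum_{t=1}^T l_i(t).$$

An algorithm is regret-minimizing if $R(T)=o(T)$ uniformly over the losses. In the default configuration of [2], a device listens with probability at most $1/3$, so $\sigma\ge2/3$.

## III. Co-Bandit at a fixed learning rate

**Algorithm description.** For $s\le t\le s+d$, let $I_i(s,t)$ indicate that some device in $\mathcal H(s,t)$ selected network $i$ in slot $s$. Put
$$q_i(s,t)=1-\prod_{j'\in\mathcal H(s,t)}\big(1-p_{i,j'}(s)\big),\qquad 
\lambda_i(s,t)=\frac1{d+1}\cdot\frac{l_i(s)\,I_i(s,t)}{q_i(s,t)}.$$
Starting from $\widehat L_i(1)=0$, the device uses
$$p_i(t)=\frac{e^{-\eta\widehat L_i(t)}}{\sum_m e^{-\eta\widehat L_m(t)}},\qquad
\widehat L_i(t+1)=\widehat L_i(t)+\sum_{s=\max\{1,\,t-d\}}^{t}\lambda_i(s,t).$$

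**Difference compared to the original.** This is the update rule of [2], which adapts an estimate from [7]. We make three changes.

- We switch off explicit exploration.
- We use the factor $1/(d+1)$ from the first slot on.
- We take the loss to be a fixed number, as the regret proof in [2] does.

The implementation in [2] instead measures loss against the best gain heard of. A device that hears nobody then never updates, so no regret bound allowing $\sigma=1$ could hold for that loss.

**EXP3.** If $d=0$ and every slot is silent, we obtain EXP3 in its loss-based form, without uniform mixing. For $d=0$ and any communication pattern, the standard analysis ([6, Theorem 3.1], [1]) gives
$$R(T)\le\frac{\ln k}{\eta}+\frac{\eta kT}{2}.\tag{1}$$

**EWA.** If $d=0$ and $j$ always hears from a device parked on each network, we obtain EWA. On the alternating losses $(1,0),(0,1),\dots$, it loses $\frac12+\frac1{1+e^{-\eta}}$ every two slots, while each network loses 1. Its regret is $\frac T4\tanh\frac\eta2$ for even $T$.

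## IV. Theoretical analysis

**Regret bound.** Any positive probability of silence removes the linear regret.

**Theorem 1.** *For any $k\ge2$, $d\ge0$, $\sigma>0$ and fixed $\eta>0$, and any assignment of losses,*
$$R(T)=O\!\left(\frac{T}{\ln\log^*T}\right),$$
*where the constant depends only on $k,d,\sigma$ and $\eta$.*

Hence, the update rule is regret-minimizing at $\eta=10$. Without delay, we obtain a better rate and an explicit dependence on $\eta$.

**Theorem 2.** *Let $d=0$. For any $\sigma>0$, $\eta>0$, $T\ge2$, and any assignment of losses,*
$$R(T)\le C_k\,\frac{(\eta+\eta^{-1/2})\,e^{\eta/4}}{\sigma}\cdot\frac{T}{\sqrt{\log^*T}},$$
*where $C_k$ depends only on $k$.*

The idea is to run the whole system twice on the same losses. The adversary shifts the gap between two networks equally in both runs, so the difference of the two gaps is a martingale. If both runs are often near a tie, this martingale often fluctuates near zero. It must then fluctuate as much at each larger scale. One selection raises a deficit $y$ to at most about $e^{\eta y}$, so there are about $\log^*T$ separate scales below $T$. They all draw on a total fluctuation of $O(T)$.

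Both theorems are proved in Appendix A.

**Lower bound.** The iterated logarithm cannot be avoided, even when silence is rare. Consider two networks, each with a parked device, and $d=0$. Independently in each slot, $j$ hears both devices with probability $1-\sigma$ and nobody otherwise. This is EXP3 for $\sigma=1$ and EWA for $\sigma=0$.

**Theorem 3.** *In this setting, fix $\sigma\in(0,1]$.*

*(a) For every fixed $\eta>0$ there is $c>0$ such that, for all large $T$, some assignment of losses gives $R(T)\ge cT/\log^*T$.*

*(b) For every $\gamma>0$ there is $c>0$ such that, for all large $T$ and all $\eta\ge(2+\gamma)\ln\log^*T$, some assignment of losses gives $R(T)\ge cT$.*

The proof is in Appendix B.

**Largest learning rate.** The upper and lower bounds meet at one threshold.

**Corollary 1.** *Fix $k$, $\sigma>0$ and $\gamma>0$, let $d=0$, and let $\eta$ depend on $T$. If $\eta T\to\infty$ and $\eta\le(2-\gamma)\ln\log^*T$, then $R(T)=o(T)$. The constant 2 cannot be increased, even for EXP3 with two networks.*

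This follows from (1) when $\eta\le(\log^*T)^{-1/2}$, from Theorem 2 otherwise, and from Theorem 3(b).

**Scope.** The adversary must be oblivious. In the setting of Theorem 3, suppose that it gives loss 1 to the currently more probable network and 0 to the other. The device selects that network with probability at least $1/2$, and the gap between the estimates then moves by at least 1. So the gap has size at least $1/2$ in a constant fraction of the slots, in expectation. The device's expected loss thus exceeds $T/2$ by a linear amount, while the better network loses at most $T/2$. In particular, our upper bounds do not cover losses that react to congestion.

The bounds are also in expectation only. The realized regret of EXP3 can be linear with constant probability [10, Chapter 11].

## V. Other related work

Cooperation among adversarial bandits is studied in [5], [7], [14], and side observations in [1]. These works obtain regret of order $\sqrt T$ with learning rates that vanish as $T$ grows. Fixed learning rates are known to succeed in more benign environments. The stochastic gradient bandit converges at every constant rate when rewards are i.i.d. [12]. Gradient descent with a fixed step has sublinear regret in self-play in $2\times2$ zero-sum games [4].

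The closest in spirit to our work are [8], [11] and [13]. They show that following the leader is regret-minimizing when the losses are perturbed by a random walk, subsampled, or dropped out. We borrow from them, and from [9], the reduction of regret to changes of leader. Their noise is generated independently of the learner's state, which allows tools such as the Littlewood–Offord inequality. Our noise is produced by the selections themselves. It depends on the state, is unbounded, and nearly vanishes for a clear leader. We handle it by combining two classical devices, symmetrization by an independent copy and Tanaka's convexity argument for local time, over a tower of scales.

## VI. Conclusion

At a fixed learning rate, exponential weights has linear regret with full information, but is regret-minimizing once slots are silent with positive probability. Without delay, this persists up to the threshold $2\ln\log^*T$. The guarantee is asymptotic, since $\log^*T\le5$ at any realistic horizon. Theorem 3 shows that this slowness belongs to the algorithm and cannot be removed by a better analysis.

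We leave open (a) the exact exponent of $\log^*T$, which lies between $1/2$ and $1$, and (b) whether the rate of Theorem 2 holds with delay.

## Appendix A. Proof of upper bounds on weak regret

We begin with two facts and two lemmas. Lemma 1 says that a process with non-random drift has little noise near the origin. Lemma 2 says that silent slots create such noise.

Let $\mathbb E_t$ denote expectation given the whole communication pattern and all draws before slot $t$. Define
$$\tilde l_i(s)=\sum_{t=s}^{s+d}\lambda_i(s,t),\qquad \widetilde L_i(t)=\sum_{s<t}\tilde l_i(s),\qquad y_i(t)=\widehat L_i(t)-\min_m\widehat L_m(t).$$
Thus $\widetilde L$ includes the updates that are still pending. We have $\widehat L\le\widetilde L$, with equality when $d=0$.

**Fact 1.** Since $\mathbb E_t[I_i(t,u)]=q_i(t,u)\ge p_i(t)$, we have
$$\mathbb E_t[\tilde l_i(t)]=l_i(t),\qquad 0\le\tilde l_i(t)\le 1/p_i(t).$$
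Moreover, $e^{-\eta y_i(t)}/k\le p_i(t)\le e^{-\eta y_i(t)}$.

**Fact 2.** Let $a_t$ and $b_t$ be the networks with the smallest and second smallest $\widetilde L_i(t)$, with ties broken by index. Let $G_t$ be the difference of these two values, and let
$$O_t=\widetilde L_{a_t}(t+1)-\min_i\widetilde L_i(t+1)$$
be the *overshoot*. Then $0\le O_t\le(\tilde l_{a_t}(t)-G_t)_+$. The sum $\sum_{t\le T}(\tilde l_{a_t}(t)-O_t)$ telescopes to $\min_i\widetilde L_i(T+1)$, whose expectation is at most $\min_i\sum_t l_i(t)$. Hence,
$$R(T)\le\sum_{t=1}^T\mathbb E\Big[\sum_{i\ne a_t}p_i(t)l_i(t)+O_t\Big].\tag{2}$$

Let $\varphi$ be the convex function equal to $u^2$ for $|u|\le1$ and to $2|u|-1$ otherwise.

**Lemma 1.** *Let $D_t,Y_t$ be adapted processes, and let $A_t\ge0$ be random variables, such that*

*(a) $Y_1=0$ and $|D_t|\le Y_t$;*

*(b) $\delta_t=\mathbb E_t[D_{t+1}-D_t]$ is not random;*

*(c) $|D_{t+1}-D_t|\le A_t$ and $Y_{t+1}-Y_t\le A_t$, where $\mathbb E_t[A_t]\le2$ and $A_t\le ke^{\eta Y_t}$.*

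*Put $v_t=\mathbb E_t[\varphi(D_{t+1}-D_t-\delta_t)]$. There is an absolute constant $C$ such that, if $k,\eta\le\log^*T$ and $r\ge1$, then*
$$\sum_{t=1}^T\mathbb E\big[\sqrt{v_t}\;\mathbb I\{Y_t\le r\}\big]\le CT\sqrt{\frac r{\log^*T}}.$$

**Proof.** Since $v_t\le8$, we may assume that $T$ is large and $r\le\log^*T$.

Take an independent copy $(D',Y')$ and use the joint filtration. Let $U_t=D_t-D'_t$ and $Z_t=Y_t+Y_t'$. By (b), $U$ is a martingale, and by (a), $|U_t|\le Z_t$. Write $\Delta_t=U_{t+1}-U_t$ and $J_t=(Z_t-Z_{t+1})_+$. As $Z$ starts at 0 and is nonnegative, its total decrease is at most its total increase. By (c),
$$\sum_{t\le T}\mathbb E|\Delta_t|\le4T,\qquad\sum_{t\le T}\mathbb E[J_t]\le4T.\tag{3}$$

Let $f(u)=\frac{3r}2\varphi(\frac u{3r})$. This function is convex and 1-Lipschitz, with $0\le f(u)\le|u|$, and $f''=\frac1{3r}$ on $(-3r,3r)$. For $|u|\le2r$,
$$f(u+s)-f(u)-f'(u)s\ge\frac{\varphi(s)}{6r}.$$
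Indeed, equality holds for $|s|\le1$, and convexity gives the rest.

Now $\Delta_t$ is the difference of two conditionally independent centered increments. Jensen's inequality gives $\mathbb E_t[\varphi(\Delta_t)]\ge\max\{v_t,v_t'\}\ge\sqrt{v_tv_t'}$. Since $f(U_t)$ is a submartingale,
$$\mathbb E_t[f(U_{t+1})-f(U_t)]\ge\frac{\sqrt{v_tv'_t}}{6r}\,\mathbb I\{Y_t\le r,\ Y_t'\le r\}.\tag{4}$$

Define scales by
$$z_0=2r,\qquad x_h=z_h+2ke^{\eta z_h},\qquad z_{h+1}=3x_h,$$
and let $N$ be the largest index with $z_N\le T$. For $z\ge\log^*T$, we have $3(z+2ke^{\eta z})\le\exp(\exp z)$. So $\log^*z_h\le2h+\log^*(2\log^*T)$, and $N\ge\frac13\log^*T$ for large $T$.

For $0\le h<N$, put
$$\psi_h(t)=\min\{x_h,\ f(U_t)+(Z_t-x_h)_+\}.$$
We bound $\psi_h(t+1)-\psi_h(t)$ in three cases.

*Case 1: $Z_t\le z_h$.* By (c), $Z_{t+1}\le x_h$. So $\psi_h=f(U)$ at both times.

*Case 2: $z_h<Z_t\le z_{h+1}$.* The change is at least $-|\Delta_t|-J_t$. At most one $h$ is in this case.

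*Case 3: $Z_t>3x_h$.* Then $\psi_h$ equals $x_h$ at both times, unless $J_t>x_h$. The change is at least $-x_h\mathbb I\{x_h<J_t\}$. As $x_{h+1}\ge3x_h$, these bounds add up to at least $-2J_t$.

Let $N_t$ be the number of indices in Case 1. Then
$$\sum_{h<N}\big(\psi_h(t+1)-\psi_h(t)\big)\ge N_t\big(f(U_{t+1})-f(U_t)\big)-|\Delta_t|-3J_t.$$
Summed over $t\le T$, the left-hand side is at most $\sum_{h<N}x_h\le z_N\le T$. Also, $N_t$ is known at time $t$, and it equals $N$ when $Y_t,Y_t'\le r$. Using (3), (4) and the independence of the two copies, we get
$$\frac N{6r}\sum_{t=1}^T\Big(\mathbb E\big[\sqrt{v_t}\,\mathbb I\{Y_t\le r\}\big]\Big)^2\le17\,T.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** *Fix the communication pattern and two networks $i\ne m$. Then*
$$D_t=\widetilde L_i(t)-\widetilde L_m(t),\qquad Y_t=\max\{\widetilde L_i(t),\widetilde L_m(t)\}-\min_{i'}\widehat L_{i'}(t)$$
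*satisfy (a)–(c). If slot $t$ is silent and $p_m(t)\le p_i(t)$, then*
$$l_m(t)+\sqrt{p_m(t)}\;l_i(t)\le2(d+1)\sqrt{v_t}.$$

**Proof.** Conditions (a)–(c) follow from Fact 1, with $A_t=\max\{\tilde l_i(t),\tilde l_m(t)\}$.

For the second claim, we drop the argument $t$. Fix the draws of the other devices in slot $t$, and change the draw of $j$ from $m$ to $i$. No $I_i(t,u)$ decreases and no $I_m(t,u)$ increases. Since the slot is silent, both $I_i(t,t)$ and $I_m(t,t)$ flip. So $D_{t+1}$ grows by at least $w=(l_i+l_m/p_m)/(d+1)$.

Both draws have probability at least $p_m$, so convexity gives $v_t\ge2p_m\varphi(w/2)$. On $[0,\infty)$, the function $\varphi$ is superadditive and satisfies $p\,\varphi(u/p)\ge\varphi(u)$ for $0<p\le1$. Therefore,
$$v_t\ge\frac{l_m^2+p_ml_i^2}{2(d+1)^2}\ge\frac{(l_m+\sqrt{p_m}\,l_i)^2}{4(d+1)^2}.\qquad∎$$

Both $Y_t$ and $v_t$ are symmetric in $i$ and $m$. Below, we apply Lemma 1 with the pattern fixed and then average over the pattern.

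**Proof of Theorem 1.** Let $T$ be large, and let $B\ge k$ be chosen later. The total of the pending updates is $Q_t=\sum_i(\widetilde L_i(t)-\widehat L_i(t))$. By Fact 1, $\mathbb E[Q_t]\le kd$, so $P(Q_t>B)\le kd/B$.

We bound the summand of (2). If $Q_t>B$, its conditional expectation is at most 2. If $Q_t\le B$, then $y_{a_t}(t)\le B$, and the following hold.

- Each $i\ne a_t$ has $y_i(t)\le3B$ or $p_i(t)\le e^{-3\eta B}$.
- If $G_t>2B$, then $a_t$ also minimizes $\widehat L(t)$. So $\tilde l_{a_t}(t)\le k<G_t$, and $O_t=0$.
- If $G_t\le2B$, then $y_{b_t}(t)\le3B$ and $\mathbb E_t[O_t]\le l_{a_t}(t)$.

Let $\mathcal E_{im}(t)$ be the event that $y_i(t),y_m(t)\le3B$. We obtain
$$R(T)\le\frac{2kdT}B+kTe^{-3\eta B}+\sum_{i<m}\sum_t\big(l_i(t)+l_m(t)\big)P(\mathcal E_{im}(t)).$$
This event is determined before slot $t$. With $Y_t$ as in Lemma 2,
$$\sigma P(\mathcal E_{im}(t))\le P(t\text{ silent},\ \mathcal E_{im}(t))\le P(t\text{ silent},\ Y_t\le4B)+\frac{kd}B.$$
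When $Y_t\le4B$, both networks have probability at least $e^{-4\eta B}/k$. If the slot is also silent, Lemma 2 gives $l_i(t)+l_m(t)\le2(d+1)\sqrt k\,e^{2\eta B}\sqrt{v_t}$. By Lemma 1,
$$R(T)=O\Big(\frac TB+e^{2\eta B}\,T\sqrt{B/\log^*T}\Big).$$
Taking $B=(\ln\log^*T)/(8\eta)$ proves the theorem. ∎

**Proof of Theorem 2.** We may assume that $k,\eta\le\log^*T$, as otherwise the bound exceeds $T$ for a suitable $C_k$.

Since $d=0$, the network $a_t$ is the most probable one and is determined before slot $t$. For the pair $\{a_t,i\}$, we have $Y_t=y_i(t)$. Restricting to silent slots costs a factor $1/\sigma$, as above. Summing Lemmas 1 and 2 over all pairs gives, for every $r\ge0$ and an absolute constant $C$,
$$\sum_t\mathbb E\sum_{i\ne a_t}\Big(l_i(t)+\sqrt{p_i(t)}\,l_{a_t}(t)\Big)\mathbb I\{y_i(t)\le r\}\le\Gamma\sqrt{1+r},\qquad\Gamma=\frac{Ck^2T}{\sigma\sqrt{\log^*T}}.\tag{5}$$

By Fact 1, $p_i(t)\le\int_0^\infty\eta e^{-\eta r}\,\mathbb I\{y_i(t)\le r\}\,dr$. So the first term of (2) contributes at most $\Gamma\sqrt{1+1/\eta}$.

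For the overshoots, put
$$g_0=\frac12+\frac{1+\ln k}\eta,\qquad g_1=g_0+\frac1\eta,\qquad\chi_t=\min\{1,\ \eta(G_t-g_0)_+\}.$$
Suppose that $G_t\ge g_1$ and $O_t>0$. Then
$$\tilde l_{a_t}(t)\le1+ke^{-\eta g_0}\le1+2/\eta\le2g_0,$$
so $G_{t+1}\le O_t\le g_0$. Thus $\chi$ drops from 1 to 0. As $\chi_1=0$, the number of such slots is at most the total increase of $\chi$.

Now $\chi$ increases only when $G_t<g_1$, and always $G_{t+1}-G_t\le\tilde l_{a_t}(t)+\tilde l_{b_t}(t)$. In the slots with $G_t<g_1$, we simply use $O_t\le\tilde l_{a_t}(t)$. Together,
$$\sum_t\mathbb E[O_t]\le(1+\eta g_0)\sum_t\mathbb E\big[(l_{a_t}(t)+l_{b_t}(t))\,\mathbb I\{G_t<g_1\}\big].$$
When $G_t<g_1$, Fact 1 gives $1/\sqrt{p_{b_t}(t)}\le ke^{1+\eta/4}$. By (5),
$$\sum_t\mathbb E[O_t]\le(1+\eta g_0)\,ke^{1+\eta/4}\,\Gamma\sqrt{1+g_1}.$$
Both $(1+\eta g_0)\sqrt{1+g_1}$ and $\sqrt{1+1/\eta}$ are at most $\eta+\eta^{-1/2}$ times a constant depending on $k$. This proves the theorem. ∎

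## Appendix B. Proof of lower bounds on weak regret

We draw the losses at random and bound the average regret. Some fixed assignment then has at least that regret.

Fix $\epsilon\in(0,\frac1{20}]$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[\frac{1-\epsilon}2,\frac12]$, and put $\alpha_t=\xi_t+\xi_{t+1}\in[1-\epsilon,1]$. In slot $t\ge1$, the *lossy* network has loss $\alpha_t$ and the other has loss 0. The lossy network is 1 for odd $t$ and 2 for even $t$. A preliminary slot 0 has losses $(0,\xi_1/2)$. Lengthening the horizon by one slot changes the regret by at most 1.

Let $X_t$ be $\widehat L(t)$ of the other network minus $\widehat L(t)$ of the lossy one. The device selects the lossy network with probability $\pi(X_t)$, where $\pi(x)=1/(1+e^{-\eta x})$. A silent slot is a *hit* if it does so, and a *miss* otherwise. With $S_t=X_t-\xi_t$, the transitions are as follows.

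| Slot | Probability | $X_{t+1}$ | $S_{t+1}$ |
|---|---|---|---|
| hit | $\sigma\pi(X_t)$ | $\alpha_t(1+e^{-\eta X_t})-X_t$ | $-S_t+\alpha_te^{-\eta X_t}$ |
| miss | $\sigma(1-\pi(X_t))$ | $-X_t$ | $-S_t-\alpha_t$ |
| not silent | $1-\sigma$ | $\alpha_t-X_t$ | $-S_t$ |

The history at slot $t$ includes $\xi_1,\dots,\xi_t$. The variable $\xi_{t+1}$ is independent of this history and of the type of slot $t$. By the table, $(-1)^tS_t$ is a martingale. We have $|S_1|\le\frac12$, and $S_1=0$ with probability $\sigma/2$.

A slot is *greedy* if it is a hit with $X_t\ge0$ or a miss with $X_t<0$. Given any history, this has probability at least $\sigma/2$. Constants $c,C$ depend only on $\sigma$, $\epsilon$ and $\beta=\min\{\eta,1\}$.

Define $s_{h+1}=\frac14e^{\beta(s_h-1/2)}$. Take $s_0\ge1$ large enough, in terms of $\beta$, that the sequence increases and $s_{h+2}\ge e^{s_h}$. Put
$$V=\sum_{t=1}^TP(|S_t|\le s_0+1),\qquad M=\mathbb E|S_{T+1}|.$$

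**Lemma 3.** *The following hold.*

*(i) The average regret is at least $cV-C$.*

*(ii) $T-V\le1+CM\log^*T$.*

*(iii) $M\le1+2\sum_{t\le T}P(|S_t|\le1\text{ and slot }t\text{ is a miss})$.*

**Proof.** (i) The device's expected loss in slot $t$ is $\alpha_t\pi(X_t)$, and network 1 loses at most $\sum_{t\le T+1}\xi_t$ in total. So the average regret is at least
$$\sum_{t<T}\mathbb E\big[\xi_{t+1}\big(\pi(X_t)+\pi(X_{t+1})-1\big)\big]-1.$$
Every term is nonnegative, because $X_{t+1}\ge-X_t$.

Consider a run of greedy slots. If a hit leads to a negative value, it has reduced $|X|$ by at least $\frac12$, and the following miss restores the sign. Hence, starting from $|S_t|\le s_0+1$, a bounded number of greedy slots contains a hit between two nonnegative values. These values sum to at least $\frac12$, so the corresponding term is at least $\frac14(\pi(\frac14)-\frac12)$. The run has probability at least $c$, and each term is counted for boundedly many $t$. This proves (i).

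(ii) For each $h$, the process $(|S_t|-s_{h+1})_+$ is a nonnegative submartingale whose final expectation is at most $M$. Suppose that $-s_{h+1}\le S_t<-s_h$. Then $X_t<0$ and $\alpha_te^{-\eta X_t}\ge2s_{h+1}$. A hit raises the process from 0 to at least $\frac14e^{-\eta X_t}$. Its expected increase is thus at least $\frac\sigma4(1-\pi(X_t))\ge\frac\sigma8$. Therefore,
$$\sum_{t\le T}P(-s_{h+1}\le S_t<-s_h)\le8M/\sigma.$$
We have $s_h\ge T$ for $h=2\log^*T$, and Markov's inequality gives $\sum_{t\le T}P(S_t<-T)\le M$. Summing over $h$ gives $\sum_{t\le T}P(S_t<-s_0)\le CM\log^*T$. Finally, $S_t>s_0+1$ implies $S_{t+1}<-s_0$. This proves (ii).

(iii) If $|S_t|>1$, then $-S_{t+1}$ has the sign of $S_t$, so $|S|$ has zero drift. Otherwise, its drift is at most the conditional mean of $|S_{t+1}+S_t|$. By the table, this is at most twice the probability of a miss. ∎

**Proof of Theorem 3(a).** Take $\epsilon=\frac1{20}$. By (iii), $M\le1+2V$. By (ii), $V\ge cT/\log^*T$ for large $T$. Now apply (i). ∎

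For part (b), we show that at a large learning rate the device spends long stretches without a miss. Call slot $t$ *exposed* if $-2\le X_t\le\epsilon$, and put
$$W=\big\lfloor\epsilon\, e^{(1/2-3\epsilon)\eta}\big\rfloor.$$

**Lemma 4.** *There are $K$ and $c>0$, depending only on $\epsilon$ and $\sigma$, such that the following holds for all large $\eta$. Given any history up to an exposed slot, with probability at least $ce^{-2\epsilon\eta}$, one of the next $K$ exposed slots (counting the present one) is followed by $W$ slots that are not exposed.*

**Proof.** We describe four steps, from last to first.

*Step 1: from $|S_t|\le\epsilon$ to $W$ unexposed slots.* While $|S|\le2\epsilon$, we have $X\ge\frac12-3\epsilon>\epsilon$, so the slot is not exposed. The probability of a miss is then at most $\epsilon/W$. Any other slot changes $|S|$ by at most $\epsilon/W$. So, with probability at least $\frac12$, we have $|S|\le2\epsilon$ for $W$ slots.

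*Step 2: from $|X_t|\in[\frac2\epsilon,\frac2\epsilon+2]$ to $|S|\le\epsilon$.* After at most one greedy slot, $X$ is positive; rename this time $t$. Let $m=\lceil S_t\rceil\ge1/\epsilon$. Then $S_t/(2m)$ lies in $[\frac{1-\epsilon}2,\frac12]$.

With probability at least $c$, the next $2m$ slots are greedy and each of $\xi_{t+1},\dots,\xi_{t+2m}$ is within $\epsilon/(4m)$ of $S_t/(2m)$. For large $\eta$, hits and misses then alternate, and every hit has $X\ge1$. Hence,
$$|S_{t+2m}|\le\Big|S_t-\sum_{s=1}^{2m}\xi_{t+s}\Big|+me^{-\eta}\le\epsilon.$$

*Step 3: from $\frac\epsilon8<|X_t|\le\epsilon$ to Step 2.* We ask for a miss if $X_t>0$, and then for a hit at the negative value. This has probability at least $(\sigma/2)^2e^{-2\epsilon\eta}$. It gives $X\ge\frac12e^{\epsilon\eta/8}>\frac2\epsilon+2$. Now $|X|$ never drops by more than 2 in a slot. So either no later slot is exposed, or Step 2 applies before the next exposed slot.

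*Step 4: from an exposed slot to Step 3, or to $W$ unexposed slots.* We ask for greedy slots until a hit has occurred and $X\in[-\epsilon,1]$. The first hit takes at most two slots and lands in $[-1-\epsilon,2]$. By the table, greedy slots map

- $(1,2]$ into $[-1-\epsilon,1)$;
- $[-1-\epsilon,-\epsilon)$ into $(\epsilon,1+\epsilon]$;
- $(1,1+\epsilon]$ into $[-2\epsilon,1)$;
- $[-2\epsilon,-\epsilon)$ into $(\epsilon,2\epsilon]$.

So six slots suffice.

From $(\epsilon,1]$, any slot other than a miss leads to $[-\epsilon,1]$, for large $\eta$. We ask for no miss until $|X|\le\epsilon$ or $W$ slots have passed. Given the $\xi$'s and the set of silent slots, this path is determined, and $|S|\le1$ along it.

A hit with $S\le0$ raises $|S|$ by at least $\frac12e^{-\eta X}$. A hit with $S>0$ has $e^{-\eta X}\le1/W$ and lowers $|S|$ by at most that much. Slots that are not silent leave $|S|$ unchanged. So the sum of $e^{-\eta X}$ over the hits is at most $2(1+1)+1=5$. The path therefore has probability $\prod\pi(X)\ge e^{-5}$.

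Thus, with probability at least $c$, we either obtain $W$ unexposed slots or land in $[-\epsilon,\epsilon]$. The landing slot is not a miss, since a miss preserves $|X|$. Given the history and the type of a slot other than a miss, the new value of $X$ is uniform on an interval of length at least $\epsilon/2$. So it falls in $[-\frac\epsilon8,\frac\epsilon8]$ with at most half the probability that it falls in $[-\epsilon,\epsilon]$. Summing over the landing slot, at least half of the landing probability leads to Step 3.

Each step passes through a bounded number of exposed slots, which proves the lemma. ∎

**Proof of Theorem 3(b).** Choose $\epsilon$ with $(2+\gamma)(\frac12-5\epsilon)>1$. For large $T$, the rate $\eta$ is large and $\beta=1$.

If $W\ge T$, then Step 1 on the event $S_1=0$ gives $V\ge\sigma T/4$.

Suppose that $W<T$, and let $F$ be the number of exposed slots up to $T+1$. Call an exposed slot *final* if $W$ unexposed slots follow it. Whenever the event of Lemma 4 occurs at an exposed slot up to $T+1$, assign that slot to the first final slot at or after it. At most $(T+1)/W+2$ final slots receive an assignment, and each receives at most $K$. Hence,
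$$ce^{-2\epsilon\eta}\,\mathbb E[F]\le K\Big(\frac{T+1}W+2\Big).$$
If slot $t$ is a miss with $|S_t|\le1$, then slot $t$ or $t+1$ is exposed. By Lemma 3(iii),
$$M\le1+4\,\mathbb E[F]\le CTe^{-(1/2-5\epsilon)\eta}=o(T/\log^*T).$$
By Lemma 3(ii), $V\ge T/2$ for large $T$.

In both cases, Lemma 3(i) gives regret at least $cT$. ∎
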